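# DENSELY SURROUNDED POINTS AND THE ENLARGED DOMAINS OF A MAXIMAL MONOTONE OPERATOR

Claude

*Autonomous unpublished manuscript*

47H05, 46B10, 52A41

Coodey and Simons showed that a convex function $\chi_S$ determines the closure of the domain of a maximal monotone operator $S$, provided that $\operatorname{dom}\chi_S$ surrounds some point. We ask only that a point be surrounded in a dense subspace of directions, and we characterize the Banach spaces on which $\chi_S$ then always determines the closure of the domain of every $\varepsilon$-enlargement of $S$. These spaces include all reflexive spaces and all von Neumann algebras. They include neither the separable nonreflexive spaces nor the Grothendieck space $\ell_2(\ell_\infty)$. On every space outside this class we also construct a maximal monotone operator of arbitrarily slow growth whose domain has empty interior and nonconvex closure. So, on these spaces, $\chi_S$ cannot be replaced by the simpler function $\psi_S$, as Coodey and Simons suspected.

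## INTRODUCTION

Throughout, $E$ is a nonzero real Banach space and $S:E\to2^{E^*}$ is a multifunction with nonempty graph $G(S)$ and domain $D(S)$. Coodey and Simons [4] introduced the convex lower semicontinuous function

$$\chi_S(w):=\sup\frac{\sum_i a_i\langle w-y_i,y_i^*\rangle}{1+\|\sum_i a_iy_i\|},$$

where the supremum runs over all finite families $(y_i,y_i^*)\in G(S)$ and all weights $a_i\ge0$ with sum $1$. Using just one point of $G(S)$ at a time gives the function $\psi_S$ of [18]. Sharpening a theorem of Rockafellar [14], they proved in [4, Theorem 14] that a maximal monotone $S$ satisfies

$$\operatorname{int}D(S)=\operatorname{int}(\operatorname{dom}\chi_S),$$

and that $\overline{D(S)}=\overline{\operatorname{dom}\chi_S}$ if $\operatorname{dom}\chi_S$ surrounds some point.

This leads to two questions. First, what remains true if a point is surrounded only in a dense subspace of directions, as happens when $S$ is defined on a dense subspace? Second, is $\chi_S$ really needed? Coodey and Simons remark that $\psi_S$ serves in reflexive spaces and seems not to serve in general, but they give no example.

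Both questions turn out to involve one isomorphic property of $E$, which we call the *exhaustion property* (Definition 2). It says that whenever a dense subspace is exhausted by a suitably increasing sequence of bounded absolutely convex sets, their weak* closures exhaust $E^{**}$ modulo $E$. Theorem 4 provides examples and shows that the property is different from both reflexivity and the Grothendieck property.

Write $D_\varepsilon(S)$ for the domain of the $\varepsilon$-enlargement of $S$. Our main result, Theorem 13, is that $E$ has the exhaustion property *if and only if*

$$\overline{D_\varepsilon(S)}=\overline{\operatorname{dom}\chi_S}\quad\text{for all }\varepsilon>0$$

whenever $S$ is maximal monotone and $\operatorname{dom}\chi_S$ densely surrounds a point. No separability is assumed.

In Theorem 14 we suppose that $E$ lacks the exhaustion property. Given any unbounded nondecreasing $g\ge 0$, we construct a maximal monotone $S$ such that $\|y^*\|\le g(\|y\|)$ on $G(S)$ and $\overline{D(S)}$ is not convex. In particular, $\psi_S$ can be finite everywhere while $\operatorname{int}D(S)=\emptyset$, which answers the second question. The example also bears on Veselý's converse of the local boundedness theorem (see [13]). That result says that if $\overline{D(S)}$ is convex and the maximal monotone operator $S$ is locally bounded at $x\in\overline{D(S)}$, then $x\in\operatorname{int}D(S)$. We find that the convexity hypothesis cannot be dropped, even on the Grothendieck space $\ell_2(\ell_\infty)$.

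Our positive result concerns $D_\varepsilon(S)$ with $\varepsilon>0$. For the corresponding statement about $D(S)$ itself, and for the formula $\operatorname{int}D(S)=\operatorname{int}(\operatorname{dom}\psi_S)$, we prove that the exhaustion property is necessary. We do not know whether it is sufficient.

Conditions on the operator that make $\overline{D(S)}$ convex can be found in [1] and [20], and [19] describes $\operatorname{int}D(S)$ in terms of the Fitzpatrick function. Convexity of $\overline{D(S)}$ would have followed from Rockafellar's sum conjecture, which Yang [21] has recently disproved (see also Boţ [2]). We do not use those counterexamples. The triangular pattern in Lemmas 10 and 11 comes from James [11] and Gossez [9], and Lemma 9 is a weighted form of the theorem of Debrunner and Flor [5]. Definition 2 is in the spirit of the work of Saxon and Wilansky [17] on separable quotients.

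We write $B$, $B^*$ and $B^{**}$ for the closed unit balls, and $\widetilde A$ for the weak* closure in $E^{**}$ of a set $A\subset E$. Multifunctions are identified with their graphs when convenient, and $(x,x^*)$ *lies over* $A$ if $x\in A$. On $E^{**}\times E^*$ we put $q(x,x^*):=\langle x,x^*\rangle$. For weights $a_i\ge 0$ with sum $1$, the computation in [4, Lemma 11(b)] gives

$$\sum_i a_i\,q(z_i-z)=q\Big(\sum_i a_iz_i-z\Big)+\frac12\sum_{i,j}a_ia_j\,q(z_i-z_j).\tag{0.1}$$

Our main tools are Ekeland's variational principle [6] and the following result. For finite $I$ it is a case of Fan's minimax theorem [7], and the general case follows by compactness.

**Theorem 1.** *Let $X$ be a Banach space, $K\subset X^*$ be nonempty, convex and weak\* compact, and $(v_i,\alpha_i)_{i\in I}$ be a family in $X\times\mathbb R$. Suppose that, for every finitely supported probability $(a_i)$ on $I$, some $f\in K$ satisfies $\sum_ia_i(\langle v_i,f\rangle+\alpha_i)\ge0$. Then some $f\in K$ satisfies $\langle v_i,f\rangle+\alpha_i\ge0$ for all $i\in I$.*

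## THE EXHAUSTION PROPERTY

**Definition 2.** An *exhaustion* of $E$ is a sequence $(F_n)$ of nonempty bounded absolutely convex sets such that $2F_n\subset F_{n+1}$ and the subspace $\bigcup_nF_n$ is dense. We say that $E$ has the *exhaustion property* if every exhaustion satisfies

$$E^{**}=\bigcup_n\,(E+\widetilde F_n).$$

**Lemma 3.** *For an exhaustion $(F_n)$, exactly one of the following holds.*

(a) *Some $E+\widetilde F_n$ contains a ball about $0$, and $E^{**}=\bigcup_n(E+\widetilde F_n)$.*

(b) *Every $E+\widetilde F_n$ is nowhere dense in $E^{**}$, and some $u^{**}\in E^{**}$ has positive distance from each of these sets.*

**Proof.** If all the sets are nowhere dense, Baire's theorem gives (b). Otherwise, by absolute convexity, the norm closure of some $E+\widetilde F_n$ contains a ball $\rho B^{**}$. By successive approximation, each element of that ball has the form $\sum_{k\ge0}2^{-k}(v_k+w_k)$ with $v_k\in E$ and $w_k\in\widetilde F_n$. The series $\sum2^{-k}w_k$ converges in norm to an element of $2\widetilde F_n$, so $\sum2^{-k}v_k$ converges in $E$. Thus $\rho B^{**}\subset E+\widetilde F_{n+1}$, and (a) follows. ∎

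Recall that $E$ is a *Grothendieck space* if every weak* null sequence in $E^*$ is weakly null. The space $E^*$ is *$L$-embedded* if $E^{***}=E^*\oplus_1Z$ for some subspace $Z$.

**Theorem 4.**

(a) *Reflexive spaces have the exhaustion property.*

(b) *Suppose that $E_1\subset E_2\subset\cdots$ are closed subspaces with dense union and that no $E/E_n$ is reflexive. Then $E$ lacks the exhaustion property. This applies if $E$ has a separable nonreflexive quotient, or if $E=\ell_p(X)$ with $1\le p<\infty$ and $X$ nonreflexive.*

(c) *If $E^*$ is $L$-embedded, then $E$ has the exhaustion property if and only if it is a Grothendieck space.*

**Proof.** (a) is immediate.

(b) Put $F_n:=E_n\cap2^nB$. If $E+\widetilde F_n$ contained a ball, then $E^{**}=E+E_n^{\perp\perp}$, and $E/E_n$ would be reflexive. So Lemma 3(b) holds. In the first special case, take preimages of an increasing sequence of finite dimensional subspaces with dense union in the quotient. In the second, let $E_n$ be the sum of the first $n$ copies of $X$.

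(c) If $E$ is not a Grothendieck space, some weak* null sequence $(f_j)$ has no weakly null subsequence. Since $L$-embedded spaces are weakly sequentially complete [10, Chapter IV], it has no weakly Cauchy subsequence. By Rosenthal's theorem [16], we may suppose that it is equivalent to the basis of $\ell_1$. Then $x\mapsto(\langle x,f_j\rangle)_j$ maps $E$ onto $c_0$, and (b) applies.

Conversely, let $(F_n)$ satisfy Lemma 3(b), and put

$$A_n:=\{f\in B^*:|f|\le1\text{ on }F_n\}.$$

Every sequence with $f_n\in A_n$ is weak* null, because $|f_n|\le2^{m-n}$ on $F_m$ when $n\ge m$.

Fix $n$. Separating a point of $B^{**}$ from the closure of $E+\widetilde F_n$, we obtain $t\in E^{***}$ of norm one such that $t=0$ on $E$ and $|t|\le1$ on $\widetilde F_n$. The polar of $A_n$ in $E^{**}$ is $\operatorname{co}(B^{**}\cup\widetilde F_n)$, so $t$ belongs to the weak* closure of $A_n$ in $E^{***}$. Write $t=d+s$ with $d\in E^*$ and $s\in Z$. Since $d=-s|_E$, we have $\|s\|\ge\frac12$.

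Let $W\subset E^*$ be norm compact and $\varepsilon>0$. The norm of $E^{***}$ is weak* lower semicontinuous, so we can choose first $f'\in A_n$ and then $f\in A_n$ such that, for all $w\in W$,

$$\|w+d-f'\|\ge\|w+d-t\|-\varepsilon=\|w\|+\|s\|-\varepsilon$$

and

$$\|w+f-f'\|\ge\|w+t-f'\|-\varepsilon=\|w+d-f'\|+\|s\|-\varepsilon\ge\|w\|+1-2\varepsilon.$$

Taking for $W$ a large ball in a finite dimensional subspace, we can therefore choose $g_n\in2A_n$ inductively so that

$$\|w+g_n\|\ge(1-4^{-n})(\|w\|+1)\quad\text{for all }w\in\operatorname{span}\{g_1,\dots,g_{n-1}\}.$$

The sequence $(g_n)$ is weak* null and equivalent to the basis of $\ell_1$. Hence $E$ is not a Grothendieck space. ∎

The dual of a $C^*$-algebra is $L$-embedded [10, Chapter IV], and von Neumann algebras are Grothendieck spaces [12]. So von Neumann algebras, regarded as real Banach spaces, have the exhaustion property. The same holds for the real spaces $\ell_\infty$ and $L_\infty[0,1]$.

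On the other hand, $\ell_2(\ell_\infty)$ lacks the property by (b). It is nevertheless a Grothendieck space: a weak* null sequence in its dual is bounded and coordinatewise weakly null, and the finitely supported elements are dense in its bidual.

## THE DOMAINS OF THE ENLARGEMENTS

**Definition 5.** A convex set $A\subset E$ *densely surrounds* $x\in E$ if there is a dense subspace of $E$ in which every $w$ satisfies $x+\delta w\in A$ for some $\delta>0$. When the subspace is $E$, this is the notion of surrounding used in [4].

For $z\in E^{**}\times E^*$ and $\varepsilon>0$, put

$$\gamma_S(z):=-\inf_{m\in G(S)}q(z-m),\qquad D_\varepsilon(S):=\{x\in E:\gamma_S(x,x^*)\le\varepsilon\text{ for some }x^*\in E^*\}.$$

Thus $D_\varepsilon(S)$ is the domain of the $\varepsilon$-enlargement of $S$ (see [3]). The function $\gamma_S+q$ is Fitzpatrick's function [8], extended to the bidual. It is a supremum of affine functions that are continuous for the product of the two weak* topologies.

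If $S$ is maximal monotone, then $\gamma_S\ge0$ on $E\times E^*$ and $\gamma_S=0$ on $G(S)$. From (0.1),

$$\gamma_S\Big(\sum_ia_iz_i\Big)\le\sum_ia_i\gamma_S(z_i)+\frac12\sum_{i,j}a_ia_j\,q(z_i-z_j).\tag{5.1}$$

**Lemma 6.**

(a) *If $M\ge0$ and $\chi_S(w)\le M$, then $(\gamma_S+q)(w,w^*)\le M$ for some $w^*\in MB^*$.*

(b) $\operatorname{dom}\chi_S=\bigcup_{\varepsilon>0}D_\varepsilon(S)$.

**Proof.** For (a), apply Theorem 1 with $K=MB^*$ to the family $(-y,\,M-\langle w-y,y^*\rangle)$ indexed by $(y,y^*)\in G(S)$. This also gives one inclusion in (b).

If $\gamma_S(w,w^*)\le\varepsilon$, then $\langle w-y,y^*\rangle\le\varepsilon+\langle w-y,w^*\rangle$ on $G(S)$. Taking convex combinations gives $\chi_S(w)<\infty$. ∎

At points of the bidual, $\gamma_S$ can be negative. The next lemma bounds it from below in terms of the distance to $E$.

**Lemma 7.** *Let $S$ be maximal monotone and $M,\rho>0$. Suppose that $A\subset MB$, that $\chi_S\le M$ on $A$, and that $\rho B^{**}\subset E+\widetilde A$. If $b>0$, $x^{**}\in E+bB^{**}$ and $x^*\in E^*$, then*

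$$\gamma_S(x^{**},x^*)\ge-\frac b\rho\Big[M+M^2+(\|x^{**}\|+M)(\|x^*\|+M)\Big].$$

**Proof.** Put $s:=b/\rho$. By hypothesis, there is $w^{**}\in\widetilde A$ with $x^{**}+sw^{**}\in E$. Lemma 6(a), weak* compactness and lower semicontinuity provide $w^*\in MB^*$ with $(\gamma_S+q)(w^{**},w^*)\le M$.

Write $z:=(x^{**},x^*)$ and $z':=(w^{**},w^*)$, so that $\gamma_S(z')\le M+M^2$. The point $(z+sz')/(1+s)$ lies in $E\times E^*$, where $\gamma_S\ge0$. Hence (5.1) gives

$$0\le\gamma_S(z)+s\gamma_S(z')+\frac s{1+s}\,q(z-z'),$$

and the estimate follows. ∎

The following result holds in every Banach space.

**Theorem 8.** *Let $S$ be maximal monotone. Suppose that $\chi_S$ is bounded above on a bounded set $A$ for which $E+\widetilde A$ is a neighbourhood of $0$ in $E^{**}$. Then $\overline{D_\varepsilon(S)}=\overline{\operatorname{dom}\chi_S}$ for all $\varepsilon>0$.*

**Proof.** Let $x_0\in\operatorname{dom}\chi_S$, $\varepsilon>0$ and $r\in(0,1]$. By Lemma 6(b), it is enough to find a point of $D_\varepsilon(S)$ within $r$ of $x_0$. Choose $x_0^*$ with $\gamma_S(x_0,x_0^*)<\infty$, and put

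$$c:=1+\gamma_S(x_0,x_0^*)+\log(1+\|x_0^*\|),\qquad L:=1+c/r.$$

For $\beta\in(0,1]$, consider the nonnegative lower semicontinuous function

$$f(v,v^*):=\gamma_S(v,v^*)+(c/r)\|v-x_0\|+\beta\log(1+\|v^*\|)$$

on $E\times E^*$. Let $\kappa:=\beta e^{-c/\beta}$. Ekeland's principle gives $z=(x,x^*)$ with $f(z)\le c$ that minimizes

$$(v,v^*)\mapsto f(v,v^*)+\kappa\big(\|v-x\|+\|v^*-x^*\|\big).$$

From $f(z)\le c$ we obtain $\|x-x_0\|\le r$ and $\kappa\le\beta/(1+\|x^*\|)\le1$. Put $b:=2\beta/(1+\|x^*\|)$. By concavity of the logarithm, all $(v,v^*)\in E\times E^*$ satisfy

$$\gamma_S(v,v^*)\ge\gamma_S(z)-L\|v-x\|-b\|v^*-x^*\|.\tag{8.1}$$

Let $(\bar y,\bar y^*)=\sum_ia_im_i$ be a convex combination of points of $G(S)$. By (5.1), as $t\downarrow0$,

$$\gamma_S\big((1-t)z+t(\bar y,\bar y^*)\big)\le(1-t)\gamma_S(z)+t\sum_ia_i\,q(m_i-z)+O(t^2).$$

Combining this with (8.1), dividing by $t$ and passing to the limit, we get

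$$\sum_ia_i\,q(m_i-z)+L\|\bar y-x\|+b\|\bar y^*-x^*\|\ge\gamma_S(z).$$

Theorem 1, with $X=E\times E^*$, now gives $e=(e^{**},e^*)\in bB^{**}\times LB^*$ such that every $m=(y,y^*)\in G(S)$ satisfies

$$q(m-z)-\langle y-x,e^*\rangle-\langle e^{**},y^*-x^*\rangle\ge\gamma_S(z).$$

The left side equals $q(m-z-e)-q(e)$. Consequently

$$\gamma_S(z)\le Lb-\gamma_S(z+e).$$

We have $\|x+e^{**}\|\le\|x_0\|+3$ and $\|x^*+e^*\|\le\|x^*\|+L$. So Lemma 7 yields

$$\gamma_S(z)\le Cb\,(1+\|x^*\|)=2C\beta,$$

where $C$ does not depend on $\beta$. For small $\beta$, we conclude that $x\in D_\varepsilon(S)$. ∎

## MONOTONE OPERATORS WITH BOUNDED RANGE

We now prepare for the two constructions. The weights in the first lemma may have either sign.

**Lemma 9.** *Let $K\subset E^*$ be nonempty, convex and weak\* compact. Let $m_i\in E\times K$ and $\omega_i\in\mathbb R$ for $i\in I$. Suppose that*

$$\sum_{i,j}a_ia_j\big[q(m_i-m_j)+\omega_i+\omega_j\big]\ge0\tag{9.1}$$

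*for every finitely supported probability $(a_i)$. Then there is a monotone $P\subset E\times K$ with $D(P)=E$ such that $q(p-m_i)+\omega_i\ge0$ for all $p\in P$ and $i\in I$.*

*In particular, every monotone subset of $E\times K$ has a monotone extension in $E\times K$ with domain $E$.*

**Proof.** By Zorn's lemma, choose $P$ maximal among the monotone subsets of $E\times K$ that satisfy the required inequalities. Adjoin the points of $P$ to the family, with weight $0$. All the new terms in (9.1) are nonnegative, so (9.1) still holds.

Let $x\in E$. Given a finitely supported probability $(a_i)$ on the enlarged family, let $\bar y^*\in K$ be the second coordinate of $\sum_ia_im_i$. By (0.1),

$$\sum_ia_i\big[q((x,\bar y^*)-m_i)+\omega_i\big]$$

is half the left side of (9.1), and so is nonnegative. Theorem 1 gives $x^*\in K$ with $q((x,x^*)-m_i)+\omega_i\ge0$ throughout the enlarged family. By maximality, $(x,x^*)\in P$.

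For the last assertion, use zero weights and take the union of $P$ with the given set. ∎

**Lemma 10.** *Suppose that $E$ lacks the exhaustion property. Then there are an exhaustion $(F_n)$, a bounded sequence $(u_k)$ in $E$, a biorthogonal sequence $(h_k,h_k^*)$ in $E\times E^*$, and functionals $f_{n,k}\in E^*$ $(k\ge n)$ such that:*

(a) *$\sup_k\|f_{n,k}\|<\infty$ for each $n$, and $|f_{n,k}|\le1$ on $F_n$.*

(b) *$\langle u_l,f_{n,k}\rangle$ is $0$ if $l<k$ and is $1$ if $l\ge k$.*

(c) *$\langle h_l,f_{n,k}\rangle=0$ for all $l$.*

**Proof.** Take $(F_n)$ and $u^{**}$ as in Lemma 3(b), and let $0<\delta_n<\operatorname{dist}(u^{**},E+\widetilde F_n)$. We choose vectors $w_k\in E$ and functionals $g_{n,k}$ $(n\le k)$ by induction on $k$. For $n\le k$, the set

$$\operatorname{span}\{w_1,\dots,w_{k-1}\}+\widetilde F_n+\delta_nB^{**}$$

is weak* closed and absolutely convex, and it misses $u^{**}$. Hence some $g_{n,k}\in E^*$ is at most $1$ on this set and has $\langle u^{**},g_{n,k}\rangle=1$. This functional vanishes at $w_1,\dots,w_{k-1}$, has modulus at most $1$ on $F_n$, and has norm at most $1/\delta_n$. By Helly's theorem, there is $w_k\in E$ with $\|w_k\|\le\|u^{**}\|+1$ and $\langle w_k,g_{n,j}\rangle=1$ whenever $n\le j\le k$.

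Now put $u_k:=w_{2k}$, $f_{n,k}:=g_{n,2k}$, $h_k:=w_{2k+1}-w_{2k}$ and $h_k^*:=g_{1,2k+1}$. ∎

Whenever $E$ lacks the exhaustion property, we fix these objects and write

$$H_n:=\overline{\operatorname{span}}\{h_k:k\ge n\},\qquad U:=\operatorname{co}\{0,-u_1,-u_2,\dots\},\qquad Y_n:=\overline{F_n+nU+H_1}.$$

The sets $Y_n$ are closed, convex and increasing, and their union is dense. They are invariant under translation by $H_1$. For $N>n$ and $x\in Y_n$, Lemma 10 gives

$$\sup_{k\ge N}\langle x,f_{N,k}\rangle\le2^{n-N}\qquad\text{and}\qquad\liminf_{k\to\infty}\langle x,f_{N,k}\rangle\ge-2^{n-N}.\tag{10.1}$$

Both constructions rest on the next lemma.

**Lemma 11.** *Suppose that $E$ lacks the exhaustion property. Let $n\ge1$, $L\ge1$ and $0<\varepsilon<d$. Then there is a monotone $T$, whose range is a bounded subset of $H_1^\perp$, such that $Y_n\subset D(T)\subset Y_{n+1}$ and:*

(a) *$\langle y-x,t\rangle\ge-d$ for all $(y,t)\in T$ and $x\in Y_n$.*

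(b) *For each $x\in E$ there is $(y,t)\in T$ with*

$$\|x-y\|\le2\operatorname{dist}(x,Y_n)+\varepsilon\quad\text{and}\quad\langle x-y,t\rangle\ge d-\varepsilon+L\|x-y\|.$$

**Proof.** Choose $\lambda\in(0,1]$ with $L\operatorname{diam}(\lambda U)\le\varepsilon/8$. Then choose $N>n$ with $(2d/\lambda)2^{n-N}<\varepsilon/4$. Define $\alpha\in(0,1)$ by $2\alpha d=d-\varepsilon/2$. For $k\ge N$, put

$$t_k:=(2d/\lambda)f_{N,k},\qquad v_k:=-\lambda\big(\alpha u_k+(1-\alpha)u_{k-1}\big)\in\lambda U.$$

Then $\langle v_k,t_l\rangle$ equals $-2d$, $-d+\varepsilon/2$ or $0$ according as $l<k$, $l=k$ or $l>k$. By (10.1), each $x\in Y_n$ has $\langle x,t_k\rangle\le\varepsilon/4$ for all $k$, and $\langle x,t_k\rangle\ge-\varepsilon/4$ for all large $k$. Let

$$T_0:=\{(x+v_k,t_k):x\in Y_n,\ k\ge N,\ \langle x,t_k\rangle\ge-\varepsilon/4\}.$$

Two points of $T_0$ with the same index have the same second coordinate. For two points with indices $k\ne l$,

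$$\langle(x+v_k)-(x'+v_l),t_k-t_l\rangle\ge-4\cdot\frac\varepsilon4+2\Big(-d+\frac\varepsilon2\Big)+2d=0.$$

So $T_0$ is monotone. Also $q\ge-d+\varepsilon/4$ on $T_0$.

Let $K\subset H_1^\perp$ be the weak* closed convex hull of $0$ and the $t_k$, and put $\kappa:=\sup_{t\in K}\|t\|<\infty$. Apply Lemma 9 to the points of $T_0$, with weight $0$, and the point $(0,0)$, with weight $d-\varepsilon/4$. After adjoining $T_0$, we obtain a monotone $T_1$ such that

$$T_0\subset T_1\subset E\times K,\qquad D(T_1)=E,\qquad q\ge-d+\varepsilon/4\text{ on }T_1.$$

Let $Y:=\overline{Y_n+\lambda U}$, so that $Y_n\subset Y\subset Y_{n+1}$. Choose $\delta>0$ with $(\kappa+L)\delta\le\varepsilon/4$, and put $\mu:=2(\kappa+L+d/\delta)$. Writing $N_Y(y)$ for the normal cone of $Y$ at $y$, define

$$T:=\{(y,t+\nu):y\in Y,\ (y,t)\in T_1,\ \nu\in N_Y(y),\ \|\nu\|\le2\mu\}.$$

This set is monotone, contains $T_0$ and has domain $Y$. Its range is a bounded subset of $H_1^\perp$, because $Y+H_1=Y$.

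(a) If $x\in Y_n$, then $\langle x,t\rangle\le\varepsilon/4$ for all $t\in K$. Therefore

$$\langle y-x,t+\nu\rangle\ge\langle y,t\rangle-\langle x,t\rangle\ge-d.$$

(b) Suppose first that $\operatorname{dist}(x,Y)<\delta$. Choose $x_0\in Y_n$ and $u\in\lambda U$ with $\|x-x_0-u\|<\delta$. For large $k$, we have $\langle u,t_k\rangle=0$ and $(y,t_k)\in T_0$, where $y:=x_0+v_k$. Then

$$L\|x-y\|\le L\delta+\varepsilon/8\qquad\text{and}\qquad\langle x-y,t_k\rangle\ge d-\varepsilon/2-\kappa\delta,$$

and both assertions follow.

Now suppose that $\operatorname{dist}(x,Y)\ge\delta$. Ekeland's principle gives $y\in Y$ with $\|x-y\|\le2\operatorname{dist}(x,Y)$ that minimizes $\|x-\cdot\|+\frac12\|\cdot-y\|$ over $Y$. By the sum rule for subdifferentials, there is $\nu\in N_Y(y)$ with $\|\nu\|\le\frac32$ and $\langle x-y,\nu\rangle\ge\frac12\|x-y\|$. For any $t\in T_1y$, we have $(y,t+\mu\nu)\in T$ and

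$$\langle x-y,t+\mu\nu\rangle\ge(L+d/\delta)\|x-y\|\ge d+L\|x-y\|.\qquad∎$$

## THE CHARACTERIZATION

In both constructions we shall replace a point $m$ by two distant points $m\pm e$, and then use the identity

$$\tfrac12\,q(z-m-e)+\tfrac12\,q(z-m+e)=q(z-m)+q(e).\tag{12.1}$$

**Theorem 12.** *Suppose that $E$ lacks the exhaustion property. Then there is a maximal monotone $S$ such that $\operatorname{co}D(S)$ densely surrounds $0$ and $D_1(S)\cap B=\emptyset$.*

**Proof.** Put $V_k:=2^{k+2}$, so that $\sum_{k\ge1}1/V_k=1/4$. We construct bounded monotone sets $M_k\subset(Y_{k+1}\cap4B)\times H_1^\perp$, with $D(M_k)\supset Y_k\cap4B$, such that

$$q(m-m')\ge1-V_k-V_l\qquad(m\in M_k,\ m'\in M_l,\ k\ne l)\tag{12.2}$$

and

$$\inf_{m\in M_k}q(z-m)\le-V_k-2\qquad(z\in B\times kB^*).\tag{12.3}$$

Suppose that $M_k$ has been found for $k<l$. Give the points of $M_k$ the weight $V_k-4$. Consider a finitely supported probability on the disjoint union of these sets, and let $\theta_k$ be the mass of $M_k$. By (12.2), the monotonicity of each $M_k$ and the Cauchy–Schwarz inequality, the left side of (9.1) is at least

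$$2\sum_{k<l}\theta_k^2V_k-8\ge2\Big(\sum_{k<l}1/V_k\Big)^{-1}-8\ge0.$$

So Lemma 9 gives a monotone $P$, with domain $E$ and bounded range in $H_1^\perp$, such that

$$q(p-m)\ge4-V_k\qquad(p\in P,\ m\in M_k,\ k<l).\tag{12.4}$$

When $l=1$, take $P=0$.

Let $T$ be given by Lemma 11 with $n=l$, $d=V_l+3$, $\varepsilon=1$ and $L=l+\sup_{(y,p^*)\in P}\|p^*\|$. Let $M_l$ be the part of $P+T$ over $4B$. Since $D(M_k)\subset Y_l$ for $k<l$, (12.2) follows from (12.4) and Lemma 11(a).

If $(x,x^*)\in B\times lB^*$, take $(y,t)$ as in Lemma 11(b) and any $p^*\in Py$. Then $\|y\|\le4$ and

$$\langle x-y,x^*-p^*-t\rangle\le L\|x-y\|-\langle x-y,t\rangle\le-V_l-2.$$

This proves (12.3) and completes the induction.

Now choose $R_k\ge16V_k\|h_k^*\|$ and put

$$e_k:=\big(R_kh_k,\ (V_k/R_k)h_k^*\big),\qquad G:=\bigcup_k\big((M_k+e_k)\cup(M_k-e_k)\big).$$

Let $m\in M_k$, $m'\in M_l$ and $s,s'\in\{-1,1\}$. The first coordinate of $m-m'$ has norm at most $8$, and its second coordinate annihilates $H_1$. Hence

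$$q(m+se_k-m'-s'e_l)\ge q(m-m')+q(se_k-s'e_l)-1.$$

If $k\ne l$, then $q(se_k-s'e_l)=V_k+V_l$, and the right side is nonnegative by (12.2). If $k=l$ and $s\ne s'$, the right side is at least $4V_k-1$. If $k=l$ and $s=s'$, the left side is $q(m-m')\ge0$. Thus $G$ is monotone.

Let $S$ be a maximal monotone extension of $G$. The set $\operatorname{co}D(S)$ contains every $Y_k\cap4B$, so it densely surrounds $0$. Since $q(e_k)=V_k$, (12.1) and (12.3) show that $\gamma_S\ge2$ on $B\times E^*$. ∎

**Theorem 13.** *For any nonzero real Banach space $E$, the following are equivalent.*

(a) *$E$ has the exhaustion property.*

(b) *If $S:E\to2^{E^*}$ is maximal monotone and $\operatorname{dom}\chi_S$ densely surrounds some point, then $\overline{D_\varepsilon(S)}=\overline{\operatorname{dom}\chi_S}$ for all $\varepsilon>0$.*

(c) *If $S:E\to2^{E^*}$ is maximal monotone and $\operatorname{co}D(S)$ densely surrounds some point, then $\overline{D_1(S)}$ is convex.*

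**Proof.** (a)⟹(b). Suppose that $\operatorname{dom}\chi_S$ densely surrounds $x_0$. Then $\chi_S(x_0)<\infty$. The sets

$$W_n:=\{w\in B:\chi_S(x_0+w)\le\chi_S(x_0)+n\ \text{ and }\ \chi_S(x_0-w)\le\chi_S(x_0)+n\}$$

are absolutely convex and increasing, and $(2^nW_n)$ is an exhaustion. By Lemma 3, some $E+\widetilde W_n$ is a neighbourhood of $0$. Apply Theorem 8 with $A=x_0+W_n$.

(b)⟹(c). The set $\operatorname{dom}\chi_S$ is convex and contains $\operatorname{co}D(S)$.

(c)⟹(a). If (a) fails, the operator of Theorem 12 has $0\in\operatorname{co}D(S)\subset\operatorname{co}D_1(S)$ and $0\notin\overline{D_1(S)}$. ∎

## OPERATORS OF SLOW GROWTH

By Lemma 9, a maximal monotone operator with bounded range has domain $E$. The next theorem shows that, in the absence of the exhaustion property, no unbounded rate of growth gives this conclusion.

**Theorem 14.** *Suppose that $E$ lacks the exhaustion property, and let $g:[0,\infty)\to[0,\infty)$ be nondecreasing and unbounded. Then there is a maximal monotone $S$ such that:*

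(a) *$\|x^*\|\le g(\|x\|)$ for all $(x,x^*)\in G(S)$.*

(b) *$\operatorname{co}D(S)$ contains a dense subspace of $E$.*

(c) *$D(S)\cap B=\emptyset$.*

**Proof.** We construct by induction:

- a monotone $P_n$ with domain $E$, whose range is a bounded subset of $H_n^\perp$;
- a finite family $\mathcal C_n$ of nonempty bounded convex subsets of $Y_n$;
- numbers $\tau_n\in(0,1]$ and $c_n>0$.

Writing $\rho_n(x,C):=\operatorname{dist}(x,C+H_n)$ and $O_n(C):=\{x:\rho_n(x,C)\le\tau_n\}$, we require that

$$q(p-p')\ge c_n\ \text{ if }p,p'\in P_n\text{ lie over }O_n(C),\,O_n(C')\text{ for distinct }C,C'\in\mathcal C_n.\tag{14.1}$$

In particular, the sets $O_n(C)$ are disjoint. We start with $P_1=0$, $\mathcal C_1=\emptyset$ and $\tau_1=c_1=1$.

At stage $n$, we first choose $V_n\in(0,1]$, $\tau_{n+1}\in(0,\tau_n/2]$ and a bounded set

$$M_n\subset(Y_{n+1}\cap nB)\times H_n^\perp$$

such that $M_n\cup Z_n$ is monotone. Here $Z_n$ is the part of $P_n$ over the set of those $x$ with $\rho_n(x,C)\le\tau_{n+1}$ for some $C\in\mathcal C_n$. The even stages will confine the domain of $S$, and the odd stages will bound its values.

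*The choice for odd $n$.* Let $M_n$ be the part of $P_n$ over $Y_n\cap nB$. Put $V_n:=\tau_n$ and $\tau_{n+1}:=\tau_n/2$.

*The choice for even $n$.* For $C\in\mathcal C_n$, let $j_C$ be a selection of the subdifferential of the convex function $(\rho_n(\cdot,C)-\tau_n/2)^+$. Its values lie in $B^*\cap H_n^\perp$. The sets $O_n(C)$ are bounded modulo $H_n$. So, by (14.1), there is $\mu\in(0,1]$ such that the multifunction equal to $P_n+\mu j_C$ on each $O_n(C)$ is monotone. Using Lemma 9, extend it to a monotone $Q$ with domain $E$ and bounded range in $H_n^\perp$.

Put $d:=\mu\tau_n/4$. We claim that, for $C\in\mathcal C_n$, $(y,y^*)\in Q$ and $(w,w^*)\in P_n$,

$$\rho_n(y,C)>\tau_n\ \text{ and }\ \rho_n(w,C)\le\tau_n/2\quad\Longrightarrow\quad\langle y-w,y^*-w^*\rangle\ge2d.\tag{14.2}$$

Choose $v$ in the open segment from $w$ to $y$ with $\rho_n(v,C)=\tau_n$, and let $v^*\in P_nv$. The subgradient inequality gives $\langle v-w,j_C(v)\rangle\ge\tau_n/2$. Using the monotonicity first of $Q$ and then of $P_n$, we obtain

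$$\langle y-w,y^*-w^*\rangle\ge\langle y-w,v^*+\mu j_C(v)-w^*\rangle\ge\mu\langle y-w,j_C(v)\rangle\ge2d,$$

as claimed.

Let $T$ be given by Lemma 11 for these $n$ and $d$, with $\varepsilon=d/2$ and $L=n+\sup_{(y,y^*)\in Q}\|y^*\|$. Let $M_n$ be the part of $Q+T$ over

$$\Omega_n:=nB\setminus\bigcup_{C\in\mathcal C_n}O_n(C).$$

Put $V_n:=d/3$, and choose $\tau_{n+1}\in(0,\tau_n/2]$ so that $\tau_{n+1}\|t\|\le d$ for all $t$ in the range of $T$.

If $(w,w^*)\in Z_n$, then $\operatorname{dist}(w,Y_n)\le\tau_{n+1}$. So Lemma 11(a) gives $\langle y-w,t\rangle\ge-2d$ for all $(y,t)\in T$. Together with (14.2), this shows that $M_n\cup Z_n$ is monotone. Also, Lemma 11(b) shows that

$$x+\big(2\operatorname{dist}(x,Y_n)+\tau_n\big)B\subset\Omega_n\ \text{ and }\ \|x^*\|\le n\quad\Longrightarrow\quad\inf_{m\in M_n}q((x,x^*)-m)\le-\frac d2<-V_n.\tag{14.3}$$

*Completion of stage $n$.* Choose $b_n>0$ so that the range of $M_n\cup Z_n$ lies in $b_nB^*$. For $R>0$, put

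$$C_n^\pm:=(Y_{n+1}\cap nB)\pm Rh_n\subset Y_{n+1}.$$

Since $h_n^*$ annihilates $H_{n+1}$, we can fix $R\ge\|h_n^*\|$ so large that

$$\begin{aligned}
C\in\mathcal C_n,\ \rho_{n+1}(x,C)\le1\quad&\Longrightarrow\quad|\langle x,h_n^*\rangle|\le R/4,\\
\rho_{n+1}(x,C_n^\pm)\le1\quad&\Longrightarrow\quad|\langle x,h_n^*\rangle\mp R|\le R/4,
\end{aligned}\tag{14.4}$$

and also

$$\rho_{n+1}(x,C_n^\pm)\le1\quad\Longrightarrow\quad\|x\|>n\ \text{ and }\ g(\|x\|)\ge b_n+2.\tag{14.5}$$

The set

$$Z_n\cup\big(M_n+(Rh_n,0)\big)\cup\big(M_n-(Rh_n,0)\big)$$

is monotone, because its range annihilates $h_n$. Using Lemma 9, extend it to a monotone $P'$ with domain $E$ and range in $b_nB^*\cap H_n^\perp$. Let $\theta(s)$ be the sign of $s$ if $|s|\ge R/2$, and $0$ otherwise. Then

$$x\mapsto P'x+(V_n/R)\,\theta(\langle x,h_n^*\rangle)\,h_n^*$$

is monotone. By (14.4), it contains the part of $P_n$ over $O_{n+1}(C)$ for each $C\in\mathcal C_n$. Discard all its other points over these sets, and call the result $P_{n+1}$. Thus

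$$P_{n+1}=P_n\ \text{ on }O_{n+1}(C)\qquad(C\in\mathcal C_n).\tag{14.6}$$

The domain of $P_{n+1}$ is $E$, and its range lies in $(b_n+1)B^*\cap H_{n+1}^\perp$.

Put $\mathcal C_{n+1}:=\mathcal C_n\cup\{C_n^+,C_n^-\}$ and $c_{n+1}:=\min\{c_n,V_n/2\}$. For two old sets, (14.1) at stage $n+1$ follows from (14.6) and the inclusion $O_{n+1}(C)\subset O_n(C)$. For any other pair, (14.4) shows that the term involving $\theta$ contributes at least $V_n/2$. This completes the induction.

We record that, if $e_n:=(Rh_n,(V_n/R)h_n^*)$, then $q(e_n)=V_n$ and $M_n\pm e_n$ is contained in the part of $P_{n+1}$ over $C_n^\pm$.

*The operator.* Let $G$ be the union over $n$ of the parts of $P_{n+1}$ over $C_n^+\cup C_n^-$. By (14.6), any two points of $G$ belong to a common $P_k$, so $G$ is monotone. Let $S$ be any maximal monotone extension of $G$. Then $\operatorname{co}D(S)$ contains every $Y_{n+1}\cap nB$, and hence contains $\bigcup_nF_n$. This proves (b).

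Let $z=(x,x^*)\in G(S)$. By (12.1),

$$q(z-m)\ge-V_n\qquad(m\in M_n,\ n\ge1).\tag{14.7}$$

We claim that some $C=C_j^\pm$ satisfies $\rho_n(x,C)=0$ for all $n$. Suppose not. The numbers $\rho_n(x,C)$ are nondecreasing in $n$, and (14.5) gives $\rho_n(x,C_j^\pm)>1$ when $n>j\ge\|x\|$. Only finitely many $j$ are smaller than $\|x\|$. So there is $r>0$ such that $\rho_n(x,C)\ge r$ for all large $n$ and all $C\in\mathcal C_n$. Since $\operatorname{dist}(x,Y_n)\to0$ and $\tau_n\to0$, the hypotheses of (14.3) hold for large even $n$. This contradicts (14.7), and proves the claim.

Fix such a set $C=C_j^\pm$. Then $x\in Y_{j+1}$, and (14.5) gives $\|x\|>j$ and $g(\|x\|)\ge b_j+2$. In particular, (c) holds.

Let $v\in\bigcup_nF_n$ have norm $1$. For large odd $n$, the point $y:=x+\tau_nv$ lies in $Y_n\cap nB\cap O_n(C)$. Choose $y^*\in P_ny$. By (14.6), $P_ny=P_{j+1}y$, so $\|y^*\|\le b_j+1$. Since $(y,y^*)\in M_n$ and $V_n=\tau_n$, (14.7) reads

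$$-\tau_n\langle v,x^*-y^*\rangle\ge-\tau_n.$$

Therefore $\langle v,x^*\rangle\le b_j+2$. By density, $\|x^*\|\le b_j+2\le g(\|x\|)$, which is (a). ∎

**Corollary 15.**

(a) *If $E$ lacks the exhaustion property, there is a maximal monotone $S$ that is bounded on bounded sets and satisfies*

$$\operatorname{dom}\psi_S=E\qquad\text{and}\qquad\operatorname{int}D(S)=\operatorname{int}(\operatorname{dom}\chi_S)=\emptyset.$$

(b) *Suppose that $E$ is separable, or that $E=\ell_p(X)$ for a Banach space $X$ and $1<p<\infty$. Then $\operatorname{int}D(S)=\operatorname{int}(\operatorname{dom}\psi_S)$ for every maximal monotone $S$ on $E$ if and only if $E$ is reflexive.*

**Proof.** (a) Apply Theorem 14 with $g(s)=s$, and fix $y_0\in D(S)$. For every $w\in E$,

$$\psi_S(w)\le\psi_S(y_0)+\|w-y_0\|<\infty.$$

By Theorem 14(b) and (c), $\overline{D(S)}$ is not convex. So the two interiors are empty by [4, Theorem 14].

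(b) If $E$ is not reflexive, use (a) and Theorem 4(b). The reflexive case goes back to [18], and we include a short argument. Since $D(S)\subset\operatorname{dom}\psi_S$, it suffices to show that each $x\in\operatorname{int}(\operatorname{dom}\psi_S)$ lies in $D(S)$.

Renorming does not change $\operatorname{dom}\psi_S$, so we may suppose that $E$ and $E^*$ are strictly convex. There are $\eta,M>0$ with $\psi_S\le M$ on $x+\eta B$. For each $\lambda>0$, Rockafellar's surjectivity theorem [15] gives $(y,y^*)\in G(S)$ with

$$\|y^*\|=\lambda\|x-y\|\qquad\text{and}\qquad\langle x-y,y^*\rangle=\lambda\|x-y\|^2.$$

The bound on $\psi_S$ then gives $\eta\lambda\|x-y\|\le M(1+\|x\|+\|x-y\|)$. Thus, as $\lambda\to\infty$, $y\to x$ and $y^*$ stays bounded. If $x^*$ is a weak cluster point of these $y^*$, then $(x,x^*)$ is monotonically related to $G(S)$. By maximality, $x\in D(S)$. ∎
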